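\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}

\title{Convergence of the penalized Monge problem\\ by Young's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Saito and Nakano for the
quadratic Monge problem penalized by the maximum mean discrepancy. The
hypotheses and conclusions are unchanged. The proof applies Young's inequality
to $\max(\varphi,|x|^2/2-k)$, where $\varphi$ is the convex potential of the
optimal map. Beyond Brenier's theorem, which is already needed to state the
result, it uses only elementary convexity and integration. No subsequence,
tightness argument, transport plan or duality theorem appears.
\end{abstract}

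\section{INTRODUCTION}

This note concerns the approximation of Monge's problem by problems without
constraints. For Borel probability measures $\mu$ and $\nu$ on $\R^d$, Monge's
problem with quadratic cost asks for the least value of
\[
 M(T):=\int_{\R^d}|x-T(x)|^2\,d\mu(x)
\]
among the Borel maps $T:\R^d\to\R^d$ whose law $\mu\circ T^{-1}$ equals $\nu$.

We begin with some history. Young's inequality shows that gradients of convex
functions are optimal for this cost \citep{KS,RR}. Conversely, \citet{Br}
proved that an optimal map of this form exists and is unique, for absolutely
continuous $\mu$ and under moment conditions.

To compute that map, \citet{SN} replaced the constraint by a penalty, a large
multiple of the squared maximum mean discrepancy (MMD) between
$\mu\circ T^{-1}$ and $\nu$. They proved that, along almost minimizers, the
penalty term vanishes and the penalized cost tends to the optimal cost. Their
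proof treats the penalty term by contradiction along nested subsequences,
following the work of \citet{N23} on Schr\"odinger bridges. It then treats the
cost by tightness and Kantorovich duality. The subsequence argument recurs in
later work on problems with many marginals \citep{NS,N26}.

Our purpose is to prove the theorem of Saito and Nakano more simply. We reduce
all of its assertions to one lower bound, as in the classical theory of
exterior penalties \citep{FM}. We then obtain that bound from the Knott--Smith
optimality argument, after a single change to the potential. Truncation of
potentials is a familiar device in proofs of duality and optimality; see
\citet[Chapter~1]{V03}, \citet[Chapter~5]{V09} and \citet{ST}. The point here
is that one such truncation makes the other tools unnecessary.

Section~\ref{sec:2} contains the setting, the theorem and its complete proof.
Section~\ref{sec:3} illustrates the truncation and compares the proof with the
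known ones.

\section{PENALTY METHOD}\label{sec:2}

\subsection{Hilbert space embeddings}

Let $\mathcal{P}(\R^d)$ be the space of Borel probability measures on $\R^d$.
A bounded, continuous, symmetric and strictly positive definite kernel $K$,
with reproducing kernel Hilbert space $\mathcal{H}$, gives rise to the MMD
\[
 \gamma(\mu_0,\mu_1):=
 \Bigl\|\int K(\cdot,x)\,d\mu_0(x)-\int K(\cdot,x)\,d\mu_1(x)\Bigr\|_{\mathcal{H}},
 \qquad \mu_0,\mu_1\in\mathcal{P}(\R^d).
\]
For Gaussian and Mat\'ern kernels, among others, $\gamma$ metrizes the weak
topology \citep{Sr,N23}. This is the only property of $\gamma$ that we use.

\subsection{Penalized problem}

For $\lambda>0$ and a Borel map $T:\R^d\to\R^d$, put
\[
 M_\lambda(T):=M(T)+\lambda\,\gamma^2(\mu\circ T^{-1},\nu).
\]
Fix positive numbers $\varepsilon_n\to0$ and $\lambda_n\to\infty$, and Borel
maps $T_n$ with
\[
 M_{\lambda_n}(T_n)\le\inf_T M_{\lambda_n}(T)+\varepsilon_n ,
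\]
the infimum being over all Borel maps.

\subsection{Theoretical result}

We quote one result from optimal transport, the same one that \citet{SN} use
to introduce the optimal map.

\medskip\noindent
\textbf{Brenier's theorem} \citep[Theorem~2.12]{V03}\textbf{.}
If $\mu$ is absolutely continuous and $\mu,\nu$ have finite second moments,
then Monge's problem has a $\mu$-a.e.\ unique solution $T^*$. There is a lower
semicontinuous convex function $\varphi:\R^d\to(-\infty,\infty]$, finite and
differentiable $\mu$-a.e., such that $T^*=\nabla\varphi$ $\mu$-a.e.

\medskip
We write $q(x):=|x|^2/2$ and $f^*(y):=\sup_x\{x\cdot y-f(x)\}$. The Legendre
transform $f\mapsto f^*$ reverses inequalities and fixes $q$. Young's
inequality $x\cdot y\le f(x)+f^*(y)$ holds by definition, and it is an equality
when $f$ is convex and $y=\nabla f(x)$.

\begin{Theorem}[{\citealp[Theorem~2.1]{SN}}]\label{thm}
Assume that $\mu$ is absolutely continuous, that $\mu$ and $\nu$ have finite
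second moments, and that $\gamma$ metrizes the weak topology on
$\mathcal{P}(\R^d)$. Then
\begin{align}
 &\lim_{n\to\infty}\sqrt{\lambda_n}\,\gamma(\mu\circ T_n^{-1},\nu)=0,\label{eq:pen}\\
 &\lim_{n\to\infty}M_{\lambda_n}(T_n)=M(T^*),\label{eq:val}
\end{align}
and $T_n\to T^*$ in law under $\mu$.
\end{Theorem}

\begin{proof}
Step (i). Put $\nu_n:=\mu\circ T_n^{-1}$. Since $T^*$ pays no penalty,
\begin{equation}\label{eq:up}
 M(T_n)+\lambda_n\gamma^2(\nu_n,\nu)=M_{\lambda_n}(T_n)\le M(T^*)+\varepsilon_n .
\end{equation}
Both terms on the left are nonnegative and the right side is bounded, so
$\gamma(\nu_n,\nu)\to0$. Hence $\nu_n\to\nu$ weakly, which is the convergence
in law. By \eqref{eq:up} again, both \eqref{eq:pen} and \eqref{eq:val} will
follow from
\begin{equation}\label{eq:low}
 \liminf_{n\to\infty}M(T_n)\ge M(T^*).
\end{equation}

Step (ii). For $\mu$-a.e.\ $x$ we have
$\varphi(x)+\varphi^*(T^*(x))=x\cdot T^*(x)$. The right side is
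$\mu$-integrable and $\varphi,\varphi^*$ have affine minorants, so
$\varphi\in L^1(\mu)$ and $\varphi^*\in L^1(\nu)$. Since
$q(x-y)=q(x)+q(y)-x\cdot y$, it follows that
\begin{equation}\label{eq:opt}
 \tfrac12M(T^*)=\int(q-\varphi)\,d\mu+\int(q-\varphi^*)\,d\nu .
\end{equation}
For $k\in\mathbb{N}$ define
\[
 \varphi_k:=\max(\varphi,\,q-k),\qquad\text{so that}\qquad
 -\infty<\varphi_k^*\le\min(\varphi^*,\,q+k).
\]
Young's inequality for $\varphi_k$ at the point $(x,T_n(x))$ gives
\begin{equation}\label{eq:young}
 \tfrac12M(T_n)\ge\int(q-\varphi_k)\,d\mu+\int(q-\varphi_k^*)\,d\nu_n .
\end{equation}
The convex function $\varphi_k^*$ is finite, hence continuous. Thus
$g_k:=q-\varphi_k^*$ is continuous and $g_k\ge-k$. Testing $\nu_n\to\nu$
against $\min(g_k,m)$ and letting $m\to\infty$, we get
\[
 \liminf_{n\to\infty}\int g_k\,d\nu_n\ge\int g_k\,d\nu\ge\int(q-\varphi^*)\,d\nu .
\]
Subtracting \eqref{eq:opt} from \eqref{eq:young} therefore yields
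\[
 \liminf_{n\to\infty}M(T_n)\ge M(T^*)-2\int(\varphi_k-\varphi)\,d\mu .
\]
The last integral equals $\int(q-\varphi-k)^+\,d\mu$, which tends to $0$ as
$k\to\infty$ because $q-\varphi\in L^1(\mu)$. This proves \eqref{eq:low}.
\end{proof}

\section{EXAMPLE AND COMPARISON}\label{sec:3}

Nothing in this section is needed for the proof.

\subsection{From normal distribution to a point mass}

The following example shows why $\varphi$ has to be modified. Let $\mu$ be the
standard normal distribution and $\nu=\delta_0$. Up to a constant,
$\varphi=0$, so $\varphi^*=+\infty$ away from the origin. With $\varphi$ in
place of $\varphi_k$, the right side of \eqref{eq:young} would be $-\infty$
whenever $\nu_n\ne\nu$. With $\varphi_k=(q-k)^+$ one finds instead
\[
 g_k(y)=\tfrac12\bigl((\sqrt{2k}-|y|)^+\bigr)^2-k ,
\]
a bounded continuous function that agrees with $q-\varphi^*$ on the support of
$\nu$.

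\subsection{Comparison with known proofs}

\citet{SN} establish \eqref{eq:pen} before they have any lower bound on the
cost, which is why they need a separate argument by contradiction. In the order
used here, \eqref{eq:pen} is read off from \eqref{eq:up} and \eqref{eq:low}.
Their tightness argument is not needed, since $\gamma$ metrizes weak
convergence. Their appeal to Kantorovich duality is replaced by the explicit
functions $\varphi_k$.

The shortest alternative that we know combines Step~(i) with the weak lower
semicontinuity of the Wasserstein distance \citep[Section~7.1]{AGS}. That
result contains \eqref{eq:low}, so a fair comparison must include its proof.
There are two usual ones.
\begin{itemize}
\item One passes to the plans $\mu\circ(\mathrm{id},T_n)^{-1}$, shows that they
are tight, extracts a limit by Prokhorov's theorem, identifies its marginals,
and passes to the limit in the cost.
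\item One invokes Kantorovich duality over bounded continuous functions, for an
unbounded cost on a noncompact space, as Saito and Nakano do.
\end{itemize}
Both are brief once the theorem they invoke is granted. Both, however, must
then return from plans to maps, using the part of Brenier's theorem which says
that $T^*$ is optimal among all plans. Each thus uses a compactness or duality
theorem in addition to Brenier's theorem. Step~(ii) needs no such second
theorem, and it never leaves the class of maps. The usual proofs of Brenier's
theorem do involve compactness or duality, but that input is common to all
three arguments and concerns only the fixed pair $(\mu,\nu)$.

\section{CONCLUSION}

Theorem~\ref{thm} follows from two inequalities: the comparison \eqref{eq:up}
with the optimal map, and Young's inequality \eqref{eq:young} for the truncated
potential. The kernel plays no role in either. The same proof therefore applies
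when $\gamma^2(\cdot,\nu)$ is replaced by any penalty
$P:\mathcal{P}(\R^d)\to[0,\infty]$ such that $P(\nu)=0$ and such that
$P(\nu_n)\to0$ implies $\nu_n\to\nu$ weakly.

\begin{thebibliography}{99}

\bibitem[Ambrosio et~al.(2008)]{AGS}
Ambrosio, L., Gigli, N., and Savar\'e, G. (2008).
\emph{Gradient Flows in Metric Spaces and in the Space of Probability
Measures}. Birkh\"auser, 2nd edition.

\bibitem[Brenier(1991)]{Br}
Brenier, Y. (1991). Polar factorization and monotone rearrangement of
vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417.

\bibitem[Fiacco and McCormick(1968)]{FM}
Fiacco, A.~V. and McCormick, G.~P. (1968). \emph{Nonlinear Programming:
Sequential Unconstrained Minimization Techniques}. Wiley.

\bibitem[Knott and Smith(1984)]{KS}
Knott, M. and Smith, C.~S. (1984). On the optimal mapping of distributions.
\emph{J. Optim. Theory Appl.}, 43:39--49.

\bibitem[Nakano(2023)]{N23}
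Nakano, Y. (2023). A kernel-based method for Schr\"odinger bridges.
arXiv:2310.14522.

\bibitem[Nakano(2026)]{N26}
Nakano, Y. (2026). Continuum-marginal optimal transport: a mesh-free kernel
method. arXiv:2604.24226.

\bibitem[Nakano and Saito(2025)]{NS}
Nakano, Y. and Saito, T. (2025). A deep learning approach to multi-marginal
optimal transport via Hilbert space embeddings of probability measures.
arXiv:2507.09206.

\bibitem[R\"uschendorf and Rachev(1990)]{RR}
R\"uschendorf, L. and Rachev, S.~T. (1990). A characterization of random
variables with minimum $L^2$-distance. \emph{J. Multivariate Anal.}, 32:48--54.

\bibitem[Saito and Nakano(2024)]{SN}
Saito, T. and Nakano, Y. (2024). Solving Monge problem by Hilbert space
embeddings of probability measures. arXiv:2412.03478. Corrected version of the
paper in \emph{Proceedings of ICORES 2025}, pages 294--300.

\bibitem[Schachermayer and Teichmann(2009)]{ST}
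Schachermayer, W. and Teichmann, J. (2009). Characterization of optimal
transport plans for the Monge--Kantorovich problem.
\emph{Proc. Amer. Math. Soc.}, 137:519--529.

\bibitem[Sriperumbudur et~al.(2010)]{Sr}
Sriperumbudur, B.~K., Gretton, A., Fukumizu, K., Sch\"olkopf, B., and
Lanckriet, G.~R.~G. (2010). Hilbert space embeddings and metrics on probability
measures. \emph{J. Mach. Learn. Res.}, 11:1517--1561.

\bibitem[Villani(2003)]{V03}
Villani, C. (2003). \emph{Topics in Optimal Transportation}. American
Mathematical Society.

\bibitem[Villani(2009)]{V09}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\end{thebibliography}
\end{document}
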